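\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\boost}{\mathrm{boost}}
\newcommand{\tp}{\tau_{\mathrm{pool}}}
\newcommand{\tw}{\tau_{\mathrm{Wald}}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\Acc}{\mathrm{Acc}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Removing overshoot from Wald's sequential probability ratio test by pooling the tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Ramdas improved tests based on nonnegative supermartingales by `sequential boosting', which uses the null conditional law of the next factor to avoid overshoot. Their method carries no optimality guarantee, and its two-sided version can stop later than Wald's approximate sequential probability ratio test (SPRT). We obtain stronger guarantees from the same input by `tail pooling': when checking a threshold, replace the latest likelihood ratio by a ratio of tail probabilities, randomizing at atoms. For a simple null, one statistic then improves a given test supermartingale at all levels, and exhausts every level if the supermartingale tends to zero. For two locally equivalent simple hypotheses, with arbitrary dependence, the pooled SPRT controls both errors and never stops later than the approximate SPRT. For i.i.d.\ data whose log-likelihood ratio has a log-concave density, its expected sample size is within one observation of Wald's lower bound. For i.i.d.\ data with finite Kullback--Leibler numbers and a nonarithmetic log-likelihood ratio, its excess information over Wald's bound, in the worst case over error levels and the two hypotheses, is the smallest possible up to a universal factor. For a Gaussian shift $\delta\to0$ and fixed positive error levels, two-sided boosting exceeds Wald's bound by order $\delta^{-2}$ observations, and pooling by at most one.
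\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ for the moment. We want to decide sequentially between $H_0:X_i\sim\Prob_0$ and $H_1:X_i\sim\Prob_1$, where the two laws are distinct and equivalent, with densities $p_0$ and $p_1$. The type I and II errors should not exceed $\alpha>0$ and $\beta\ge0$, where $\alpha+\beta<1$. Write $L_t=p_1(X_t)/p_0(X_t)$ and $\Lambda_t=L_1\cdots L_t$. Wald's sequential probability ratio test (SPRT) \cite{wald} samples until $\Lambda_t$ leaves an interval around $1$. No test with errors at most those of an SPRT has a smaller expected sample size under either hypothesis \cite{ww,bw}.

\paragraph{Wald's thresholds and Wald's bound}
The thresholds that produce given errors are rarely explicit. The \emph{approximate SPRT} therefore uses
\begin{equation}\label{eq:AB}
A=\frac{1-\beta}{\alpha},\qquad B=\frac{\beta}{1-\alpha},\qquad \tw=\inf\{t:\Lambda_t\notin(B,A)\}.
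\end{equation}
Let $I_1=\E_1\log L_1$ and $I_0=-\E_0\log L_1$. Wald showed that a test $\tau'$ with errors at most $\alpha,\beta$ must satisfy $\E_h\tau'\ge K_h/I_h$, where
\[
K_1=(1-\beta)\log A+\beta\log B,\qquad K_0=-\alpha\log A-(1-\alpha)\log B.
\]
In the power-one case $\beta=0$, we have $K_1=\log(1/\alpha)$ and consider only $h=1$. If $\Lambda_t$ always landed exactly on a threshold, the approximate SPRT would have errors $\alpha,\beta$ and attain this bound. Because of overshoot, it uses more observations and may violate one of the error constraints.

\paragraph{Sequential boosting}
Fischer and Ramdas \cite{fr} proposed a remedy that needs only the null conditional law of the next factor. Given a test supermartingale $M_t=L_1\cdots L_t$, they set
\begin{equation}\label{eq:boost}
M_0^{\boost}=1,\qquad M_t^{\boost}=\min\{b_tL_tM_{t-1}^{\boost},1/\alpha\},
\end{equation}
with the largest predictable $b_t\ge1$ that preserves the supermartingale property. Their main theorem says that this test has level $\alpha$ and stops no later than the original one. It does not say how close to optimal the result is. For $\beta>0$ they construct a valid test that stops no later than the SPRT with the wider thresholds $\beta$ and $1/\alpha$. They regard a general improvement of the approximate SPRT as impossible, since that test is not valid.

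\paragraph{Pooling the tails}
We leave the process unchanged until it stops, and change only the way in which thresholds are checked. For a continuously distributed and increasing likelihood ratio, we stop after observing $X_t=x$ if
\begin{equation}\label{eq:intro}
\Lambda_{t-1}\frac{\Prob_1(X\ge x)}{\Prob_0(X\ge x)}\ge A
\qquad\text{or}\qquad
\Lambda_{t-1}\frac{\Prob_1(X\le x)}{\Prob_0(X\le x)}\le B.
\end{equation}
The observations satisfying the first inequality form an upper tail. Some of them carry $\Lambda_t$ above $A$ and others leave it below. Pooled into a single outcome, they carry it exactly to $A$. The overshoot thus pays for early stopping on nearby outcomes, and no equation has to be solved.

\paragraph{Contributions and outline}
Section~\ref{sec:mart} shows that pooling has all the guarantees of \cite[Theorem 1]{fr}, with one statistic for all levels and an exact formula for the size. Section~\ref{sec:two} extends the uniform improvement to $\beta>0$: the pooled SPRT is valid and never stops after $\tw$. Section~\ref{sec:size} bounds its distance from optimality. Under arbitrary dependence, only the last observation can take it past Wald's bound. In the i.i.d.\ case the excess is at most one observation when $\log L_1$ has a log-concave density. Without log-concavity we give a moment bound, whose worst-case order no test can improve if $\log L_1$ is nonarithmetic. Section~\ref{sec:compare} proves strict gains over boosting in two of the models considered in \cite{fr}; see also Table~\ref{tab}. Proofs are collected in the supplementary material.

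\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Test & Errors $\le\alpha,\beta$ & Stops by $\tw$ & Gaussian excess\\
\midrule
Approximate SPRT & not guaranteed & yes & order $\delta^{-1}$ \cite{siegmund}\\
Boosted SPRT \cite{fr} & yes & not guaranteed & order $\delta^{-2}$\\
Pooled SPRT & yes & yes & at most $1$\\
\bottomrule
\end{tabular}
\caption{Two-sided tests. The last column is $\E_1\tau-K_1/I_1$ for $\mathcal N(0,1)$ against $\mathcal N(\delta,1)$, as $\delta\to0$ with $\alpha,\beta>0$ fixed.}
\label{tab}
\end{table}

\paragraph{Relation to earlier work}
For i.i.d.\ data, an SPRT with exactly calibrated thresholds remains optimal; see \cite{wijsman} on its existence and \cite{siegmund,woodroofe} on asymptotic calibration. Recently, de la Pe\~na et al.\ \cite{dlp} decomposed the slack in Ville's inequality and used finite-horizon computations to certify lower thresholds. Other approaches use Doob martingales \cite{admissible,kvm} or optimal control \cite{clerico}. These constructions work with the law of the future path. Pooling, like boosting, looks one step ahead, so later experiments and bets need not have been chosen yet.

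Our upper tail average is the Hardy--Littlewood maximal function. Its role in sharp martingale inequalities goes back to Blackwell and Dubins \cite{bd} and Dubins and Gilat \cite{dg}, and it is the barycenter in the Az\'ema--Yor embedding \cite{ay}. We apply it conditionally, at every step and in both tails, and analyze the resulting test. The aim of reusing overshoot through the one-step law is taken from \cite{fr}. Our moment bound is in the tradition of the overshoot inequalities of Lorden \cite{lorden} and Mogul'skii \cite{mog}.

\section{Improving test supermartingales at all levels at once}\label{sec:mart}

Let $(M_t)$ be a test supermartingale for $\Prob_0$ and a filtration $(\F_t)$, that is, a nonnegative supermartingale with $M_0=1$. Its factors are $L_t=M_t/M_{t-1}$, with $0/0=0$. No independence is assumed.

Let $\mu_t$ be the $\Prob_0$-conditional law of $L_t$ given $\F_{t-1}$, and let $q_t(v)=\inf\{y\ge0:\mu_t((y,\infty))\le v\}$ be its nonincreasing quantile function. To break ties, we add to $\F_t$ a uniform variable $U_t$, independent of everything else. The one-step p-value
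\[
V_t=\mu_t((L_t,\infty))+U_t\,\mu_t(\{L_t\})
\]
is uniform given $\F_{t-1}$ under $\Prob_0$, and $L_t=q_t(V_t)$ almost surely \cite{rusch}. If $\mu_t$ has no atoms, $U_t$ plays no role. Define
\[
\rho_t(v)=1-\int_v^1q_t(u)\,du,\qquad
L_t^\uparrow=\frac{\rho_t(V_t)}{V_t},\qquad
L_t^\downarrow=\frac{1-\rho_t(V_t)}{1-V_t},
\]
with $L_t^\uparrow=\infty$ if $V_t=0$ and $L_t^\downarrow=0$ if $V_t=1$. Since $q_t$ is nonincreasing and integrates to at most one,
\begin{equation}\label{eq:sandwich}
L_t^\downarrow\le L_t\le L_t^\uparrow .
\end{equation}
For a likelihood ratio, $\rho_t(v)$ is the power of the one-step Neyman--Pearson test of size $v$, and $L_t^\uparrow,L_t^\downarrow$ generalize the two ratios in \eqref{eq:intro}.

The statistic $M_t^\uparrow=M_{t-1}L_t^\uparrow$ does not depend on the level. For $\alpha\in(0,1)$, put
\[
\tp=\inf\{t\ge1:M_t^\uparrow\ge1/\alpha\},\qquad
N_t=\begin{cases}M_t,&t<\tp,\\ 1/\alpha,&t\ge\tp.\end{cases}
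\]

\begin{theorem}\label{thm:one}
Let $(M_t)$ be a test supermartingale, let $\alpha\in(0,1)$ and let $\tau_M=\inf\{t:M_t\ge1/\alpha\}$. Then $\tp\le\tau_M$, and $N_t\ge\min(M_t,1/\alpha)$ for all $t$. The process $(N_t)$ is a test martingale that first reaches $1/\alpha$ at $\tp$, and
\begin{equation}\label{eq:size}
\Prob_0(\tp<\infty)=\alpha\big(1-\E_0[M_\infty\one\{\tp=\infty\}]\big)\le\alpha.
\end{equation}
In particular, if $M_t\to0$ almost surely under $\Prob_0$, the size equals $\alpha$ for every $\alpha$, and $\inf_{t\ge1}1/M_t^\uparrow$ is exactly uniform.
\end{theorem}

Thus $\min_{s\le t}1/M_s^\uparrow$ is an anytime-valid p-value, computed without fixing a level. The statistic $M^\uparrow$ is generally not a supermartingale. When an e-value is wanted, one should report the stopped value of $N$, which does depend on $\alpha$.

\begin{remark}\label{rem:nonrandom}
Randomization can be avoided here by taking $U_t=1$. The test still stops by $\tau_M$ and has level $\alpha$, and $N$ is a test supermartingale dominating $\min(M,1/\alpha)$. Only exactness is lost.
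\end{remark}

\begin{remark}
For martingales, \eqref{eq:size} can also be seen from the construction in \cite{dg}. It joins $M_{t-1}$ to $M_t$ by a continuous-time martingale with no upward jumps and supremum $M_t^\uparrow$.
\end{remark}

\section{Improving Wald's two-sided approximate SPRT}\label{sec:two}

From now on, $\Prob_0$ and $\Prob_1$ are laws of the whole data stream that agree on $\F_0$ and are \emph{locally equivalent}, meaning equivalent on each $\F_t$. Let $\Lambda_t$ be their likelihood ratio on $\F_t$, and apply the preceding notation to $M=\Lambda$. This allows dependent data and adaptively chosen experiments.

Algorithm~\ref{alg} pools both tails. When only one of its two stopping conditions holds, it makes the corresponding decision. The comparison with $a_t$ also settles the case in which both hold. For $\beta=0$ it is the test of Theorem~\ref{thm:one}.

\begin{algorithm}
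\caption{The pooled SPRT}\label{alg}
\textbf{Input:} $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta<1$; thresholds $A,B$ from \eqref{eq:AB}.\\
\textbf{Output:} Stopping time $\tp$ and a decision.
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$}
\State Observe $L_t$ and compute $V_t$, $L_t^\uparrow$, $L_t^\downarrow$ and $a_t=(\Lambda_{t-1}-B)/(A-B)$
\If{$\Lambda_{t-1}L_t^\uparrow\ge A$ or $\Lambda_{t-1}L_t^\downarrow\le B$}
\State Stop; reject $H_0$ if $V_t\le a_t$, and accept $H_0$ otherwise
\EndIf
\State $\Lambda_t=\Lambda_{t-1}L_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For locally equivalent $\Prob_0$ and $\Prob_1$, Algorithm~\ref{alg} satisfies
\[
\tp\le\tw,\qquad \Prob_0(\text{reject})\le\alpha,\qquad \Prob_1(\text{accept})\le\beta.
\]
Suppose also that $\beta>0$ and that $\tw$ is almost surely finite under both hypotheses. Then the type I error equals $\alpha$. An additional randomization of the final decision makes the errors exactly $\alpha$ and $\beta$, with the same stopping time.
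\end{theorem}

For discrete data, no nonrandomized method has these guarantees.

\begin{example}
Test $\mathrm{Bernoulli}(0.052)$ against $\mathrm{Bernoulli}(0.999)$ with $\alpha=\beta=0.05$. Then $\tw=1$, and each of the four nonrandomized tests based on $X_1$ violates an error constraint. Algorithm~\ref{alg} accepts if $X_1=0$ and rejects with probability $50/52$ if $X_1=1$.
\end{example}

Monotonicity extends validity to composite hypotheses, by the same reasoning as for boosting in \cite{fr}.

\begin{proposition}\label{prop:comp}
Let $\mathbb Q$ be locally equivalent to $\Prob_0$. If, for every $t$, the conditional law of $L_t$ given $\F_{t-1}$ is stochastically smaller under $\mathbb Q$ than under $\Prob_0$, then Algorithm~\ref{alg} has $\mathbb Q(\text{reject})\le\alpha$. If it is always stochastically larger under $\mathbb Q$ than under $\Prob_1$, then $\mathbb Q(\text{accept})\le\beta$.
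\end{proposition}

This covers $\theta\le\theta_0$ against $\theta\ge\theta_1$ in monotone likelihood ratio families with common support. It also covers the type I error when $\theta_1$ is replaced by a predictable estimate $\theta_t\ge\theta_0$.

\section{Approaching Wald's lower bound}\label{sec:size}

\subsection{Paying only for the last observation}

Let $Z_t=\log L_t$ and $\phi(z)=e^{-z}-1+z\ge0$, and define
\[
D_{1,t}=\phi(Z_t),\qquad D_{0,t}=\phi(-Z_t),\qquad I_{h,t}=\E_h[D_{h,t}\mid\F_{t-1}].
\]
Then $I_{h,t}$ is the conditional Kullback--Leibler number of step $t$, so $D_{h,t}$ is a nonnegative measure of the information in that observation. By the chain rule and the data processing inequality, Wald's bound extends to dependent data: every test with errors at most $\alpha,\beta$ that stops $\Prob_h$-almost surely satisfies
\begin{equation}\label{eq:wald}
\E_h\sum_{t\le\tau'}D_{h,t}=\E_h\sum_{t\le\tau'}I_{h,t}\ge K_h.
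\end{equation}
For the pooled SPRT, dropping the last term reverses the inequality.

\begin{theorem}\label{thm:last}
Let $\Prob_0,\Prob_1$ be locally equivalent. The following hold for $h=1$, and also for $h=0$ if $\beta>0$.
\begin{enumerate}
\item[(a)] We have $\E_h\sum_{t<\tp}D_{h,t}\le K_h$.
\item[(b)] If every $Z_t$ has a log-concave conditional Lebesgue density given $\F_{t-1}$ under $\Prob_0$, then $\E_h\sum_{t<\tp}I_{h,t}\le K_h$. If the data are also i.i.d., this reads
\[
\frac{K_h}{I_h}\le\E_h\tp\le\frac{K_h}{I_h}+1.
\]
\end{enumerate}
\end{theorem}

For example, if $|Z_t|\le\varepsilon$ for all $t$, part (a) bounds the excess in \eqref{eq:wald} by $e^\varepsilon-1-\varepsilon\approx\varepsilon^2/2$. Overshoot itself can be of order $\varepsilon$. Part (b) applies to Gaussian means with known covariance, to exponential rates, and to gamma scales with known shape at least one. It holds at every signal strength and all error levels. Proposition~\ref{prop:power} will show that no test can improve its constant $1$ over this class.

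\subsection{A sharp moment bound for i.i.d.\ data}

For i.i.d.\ data with $0<I_0,I_1<\infty$, let $Z^+$ and $Z^-$ be the positive and negative parts of $Z=Z_1$, and put
\[
\Gamma=\frac{\E_1\min\{(Z^+)^2,(Z^+)^4\}}{I_1}+\frac{\E_0\min\{(Z^-)^2,(Z^-)^4\}}{I_0}.
\]
For $\alpha,\beta>0$, let $n_h(\alpha,\beta)$ be the infimum of $\E_h\tau'$ over all almost surely terminating tests with errors at most $\alpha,\beta$. Call $Z$ \emph{nonarithmetic} if its law is not concentrated on $d\mathbb Z$ for any $d>0$.

\begin{theorem}\label{thm:moment}
There are universal constants $c,C>0$ such that the following hold for i.i.d.\ data with $0<I_0,I_1<\infty$.
\begin{enumerate}
\item[(a)] For all error levels, $I_h\E_h\tp-K_h\le C\,\Gamma$ for $h=1$, and also for $h=0$ if $\beta>0$.
\item[(b)] If $Z$ is nonarithmetic, then
\[
\max_{h\in\{0,1\}}\ \sup_{\alpha,\beta>0,\ \alpha+\beta<1}\big\{I_h\,n_h(\alpha,\beta)-K_h\big\}\ge c\,\Gamma.
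\]
\end{enumerate}
\end{theorem}

For each such nonarithmetic pair, the worst-case excess of pooling is therefore within a universal factor of that of the optimal test. For comparison, Lorden's inequality \cite{lorden} bounds the excess of the power-one SPRT with threshold $1/\alpha$ by $\E_1(Z^+)^2/I_1$. In $\Gamma$, small increments enter through their fourth power instead.

This matters for weak signals. In a regular one-parameter exponential family with $\theta_0$ fixed and $\theta_1-\theta_0=\delta\to0$, both $I_h$ are of order $\delta^2$ and $\Gamma=O(\delta^2)$. The pooled SPRT then exceeds Wald's bound by a bounded number of observations, uniformly in the error levels. This includes Bernoulli and Poisson data.

\section{Comparing pooling with boosting}\label{sec:compare}

\subsection{Power-one tests and conformal martingales}

Let $X_t$ be i.i.d.\ uniform on $(0,1)$ under $H_0$, and have density $\kappa x^{\kappa-1}$ under $H_1$, where $\kappa\in(0,1)$. The likelihood ratio is Vovk's power martingale \cite{vovk}, which is boosted in \cite[Section 4.3]{fr}. Here $V_t=X_t$ and $\rho_t(v)=v^\kappa$, so $L_t^\uparrow=L_t/\kappa$. For $\beta=0$, pooling therefore rejects at the first $t\ge1$ with $\Lambda_t\ge\kappa/\alpha$. It recovers the known exact threshold for exponential overshoot; see, for example, \cite[Section 5.4]{dlp}.

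\begin{proposition}\label{prop:power}
In this model, for $\beta=0$ and all $\alpha,\kappa\in(0,1)$, the pooled test and the boosted test \eqref{eq:boost} satisfy
\[
\E_1\tp=\frac{K_1}{I_1}+1<\E_1\tau_{\boost}.
\]
If $\alpha<\kappa$, no level-$\alpha$ test has a smaller expected sample size under $\Prob_1$ than $\tp$.
\end{proposition}

\subsection{Two-sided Gaussian tests}

The two-sided test of \cite[Theorem 6]{fr} boosts both $\Lambda_t$ and $1/\Lambda_t$. For weak signals, it loses a fixed fraction of the sample.

\begin{proposition}\label{prop:gauss}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and test $\mathcal N(0,1)$ against $\mathcal N(\delta,1)$ with i.i.d.\ data. Let $\tau_{\boost}$ be the two-sided boosted SPRT, with any boosting factors allowed in \cite[Theorem 6]{fr}. Then
\[
\liminf_{\delta\to0}\ \delta^2\Big(\E_1\tau_{\boost}-\frac{K_1}{I_1}\Big)>0,
\qquad\text{and hence}\qquad
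\liminf_{\delta\to0}\frac{\E_1\tau_{\boost}}{\E_1\tp}>1.
\]
\end{proposition}

\section{Discussion}

Tail pooling gives valid error control with Wald's thresholds, never stops after the approximate SPRT, and has nonasymptotic bounds on its distance from optimality. It needs two tail averages per step.

Like boosting, it requires a known one-step null law, or a least favorable one as in Proposition~\ref{prop:comp}. It is not exactly optimal in general, and we have not optimized the constants in Theorem~\ref{thm:moment}. We also do not claim that it beats boosting on every path or in every model. The strict comparisons that we prove are those of Section~\ref{sec:compare}.

\clearpage
\begin{center}{\LARGE\bfseries Supplementary material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

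Throughout, $\tau=\tp$, and $\E[Y;F]$ means $\E[Y\one_F]$. In one-step calculations we work on $\{\tau\ge t\}$, condition on $\F_{t-1}$, and drop the index from $q_t$, $\rho_t$ and $a_t$.

\section{Proofs of error control}

\begin{proof}[Proof of Theorem~\ref{thm:one} and Remark~\ref{rem:nonrandom}]
By \eqref{eq:sandwich}, $M_t\le M_t^\uparrow<1/\alpha$ for $1\le t<\tau$. This gives the pathwise claims and $0\le N_t\le1/\alpha$.

Put $x=M_{t-1}<1/\alpha$ and $f(v)=x\rho(v)-v/\alpha$. This function is continuous and concave, with $f(0)\ge0>f(1)$. Hence $\{f\ge0\}=[0,r]$ for some $r<1$ with $f(r)=0$. Up to a null set, we stop at $t$ exactly when $V_t\le r$. Therefore
\[
\E_0[N_t\mid\F_{t-1}]=\frac r\alpha+x\int_r^1q(v)\,dv=x-f(r)=x.
\]
So $N$ is a bounded martingale, and $\E_0N_\infty=1$ is \eqref{eq:size}. If $M_\infty=0$, then $p=\inf_t1/M_t^\uparrow$ satisfies $\Prob_0(p<\alpha)\le\alpha\le\Prob_0(p\le\alpha)$ for all $\alpha\in(0,1)$, so $p$ is uniform.

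With $U_t=1$, inequality \eqref{eq:sandwich} still holds. The rejection region is an upper tail of $L_t$ of conditional probability $\tilde r\le r$. The conditional mean of $N_t$ is then $x-f(\tilde r)\le x$, and Ville's inequality gives the level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Inequality \eqref{eq:sandwich} gives $\tau\le\tw$. Let $N_t=\Lambda_t$ for $t<\tau$. From time $\tau$ on, let $N_t=A$ after rejection and $N_t=B$ after acceptance. Thus $N_t\in[B,A]$. Write $\Rej_t$ and $\Acc_t$ for rejection and acceptance at time $t$.

Put $x=\Lambda_{t-1}\in(B,A)$, so that $Aa+B(1-a)=x$. By local equivalence, $q>0$ and $\rho(0)=0$, and $V_t$ has conditional distribution function $\rho$ under $\Prob_1$. The two stopping conditions are $f(V_t)\ge0$ and $g(V_t)\ge0$, where
\[
f(v)=x\rho(v)-Av,\qquad g(v)=B(1-v)-x(1-\rho(v)).
\]
Both functions are continuous and concave, with $f(0)=g(1)=0$, $f(1)<0$ and $g(0)<0$. Hence $\{f\ge0\}=[0,r]$ and $\{g\ge0\}=[r',1]$, with $f(r)=g(r')=0$. Moreover $f(a)=g(a)$, which leaves two cases.

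\emph{Separate tails: $f(a)<0$.} Then $r<a<r'$, $\Rej_t=\{V_t\le r\}$ and $\Acc_t=\{V_t\ge r'\}$. The equations $f(r)=g(r')=0$ say that, conditionally,
\begin{equation}\label{eq:balance}
x\,\Prob_1(\Rej_t)=A\,\Prob_0(\Rej_t),\qquad x\,\Prob_1(\Acc_t)=B\,\Prob_0(\Acc_t).
\end{equation}
It follows that
\begin{align*}
\E_0[N_t\mid\F_{t-1}]&=Ar+x(\rho(r')-\rho(r))+B(1-r')=x,\\
\E_1[1/N_t\mid\F_{t-1}]&=\frac{\rho(r)}A+\frac{r'-r}x+\frac{1-\rho(r')}B=\frac1x.
\end{align*}
If $B=0$, then $g<0$ on $[0,1)$. We are then always in this case, with $r'=1$; acceptance has probability zero and its terms are omitted.

\emph{Overlapping tails: $f(a)\ge0$.} Then $r'\le a\le r$, so the test stops for certain, and $\E_0[N_t\mid\F_{t-1}]=Aa+B(1-a)=x$. Since $\rho(a)\ge Aa/x$, $1-Aa/x=B(1-a)/x$ and $1/A<1/B$,
\[
\E_1[1/N_t\mid\F_{t-1}]=\frac{\rho(a)}A+\frac{1-\rho(a)}B\le\frac ax+\frac{1-a}x=\frac1x.
\]

Thus $N$ is a $\Prob_0$-martingale and $1/N$ is a $\Prob_1$-supermartingale. For $B>0$, the actual errors $\alpha',\beta'$ therefore satisfy
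\[
A\alpha'+B(1-\alpha')\le1,\qquad \frac{1-\beta'}A+\frac{\beta'}B\le1.
\]
The left sides are strictly increasing in $\alpha'$ and $\beta'$, and equal $1$ at $\alpha$ and $\beta$. This proves error control. For $B=0$ the first inequality still holds, and $\beta'=0$. If $\tau<\infty$ almost surely under $\Prob_0$, the first inequality is an equality by bounded convergence.

Finally, define the \emph{exact version} of the test. When the tails overlap, it rejects with probability
\[
\omega\one\{V_t\le a\}+(1-\omega)a,\qquad \omega=\frac{Aa/x-a}{\rho(a)-a}\in(0,1],
\]
using a further independent uniform variable, which we add to $\F_t$. Its conditional rejection probabilities are $a$ under $\Prob_0$ and $Aa/x$ under $\Prob_1$. Hence \eqref{eq:balance} holds in both cases, $N$ remains a $\Prob_0$-martingale, and $1/N$ becomes a $\Prob_1$-martingale. Under the additional assumptions of the theorem, both error inequalities are now equalities.
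\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
With separate tails, $N_t$ equals $A$ for $V_t\le r$, equals $xq(V_t)\in(B,A)$ for $r<V_t<r'$, and equals $B$ for $V_t\ge r'$. So it is nonincreasing in $V_t$, as it also is with overlapping tails. For fixed $U_t$, the p-value $V_t$ is nonincreasing in $L_t$, so $N_t$ is nondecreasing in $L_t$. The first assumption thus makes $N$ a $\mathbb Q$-supermartingale, and the second makes $1/N$ one. The error bounds follow as above.
\end{proof}

\section{Proofs of the sample size bounds}

The statements do not involve the final decision, so we may use the exact version. It also suffices to treat $h=1$. Indeed, for $\beta>0$, exchange the hypotheses and the error levels, and replace $U_t$ by $1-U_t$. This replaces $(A,B)$ by $(1/B,1/A)$, $V_t$ by $1-\rho_t(V_t)$, and $(L_t^\uparrow,L_t^\downarrow)$ by $(1/L_t^\downarrow,1/L_t^\uparrow)$. The stopping time is unchanged.

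Let $Y_t=\log(N_t/N_{t-1})$. Then $Y_t=Z_t$ for $t<\tau$, and $Y_t=0$ for $t>\tau$. Each $\log N_t$ is $\Prob_1$-integrable, since $1-1/N_t\le\log N_t\le\log A$. As $1/N$ is a $\Prob_1$-martingale, $\E_1[\phi(Y_t)\mid\F_{t-1}]=\E_1[Y_t\mid\F_{t-1}]$.

Furthermore, $\E_1\log N_n\le K_1$. For $\beta=0$ this follows from $N_n\le A$. For $\beta>0$, bound the convex function $-\log$ by its chord on $[1/A,1/B]$, and use $\E_1[1/N_n]=1=(1-\beta)/A+\beta/B$. Monotone convergence now gives
\begin{equation}\label{eq:key}
\E_1\sum_{t\le\tau}\phi(Y_t)\le K_1.
\end{equation}

\begin{lemma}\label{lem:lc}
Let $Q_0$ have a log-concave density on $\mathbb R$, and suppose that $Q_1(dz)=e^zQ_0(dz)$ is a probability measure. For every half-line $H$ of positive probability,
\[
\mathrm{KL}\big(Q_1(\cdot\mid H)\,\|\,Q_0(\cdot\mid H)\big)\le\mathrm{KL}(Q_1\,\|\,Q_0).
\]
\end{lemma}

\begin{proof}
Conditioning a log-concave density on a half-line does not increase its variance. This is classical (see \cite{karlin}), and we recall a proof. By reflection, take an upper half-line of probability $p$. Let $\bar F$ be the survival function and $\lambda$ the hazard rate, which is nondecreasing. The map $T=\bar F^{-1}(p\bar F)$ sends the law to the conditional law. It satisfies $T(z)\ge z$, and so $T'(z)=\lambda(z)/\lambda(T(z))\le1$. A $1$-Lipschitz map does not increase variance.

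Now let $\chi_H(\theta)=\log\int_He^{\theta z}Q_0(dz)$. This is finite near $[0,1]$, because $Q_0$ and $Q_1$ are log-concave and hence have exponentially decaying tails. The conditional divergence equals
\[
\chi_H'(1)-\chi_H(1)+\chi_H(0)=\int_0^1\theta\,\chi_H''(\theta)\,d\theta.
\]
Every exponential tilt of $Q_0$ is log-concave, so the variance inequality gives $\chi_H''\le\chi_{\mathbb R}''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Dropping the term $t=\tau$ from \eqref{eq:key} gives (a). For (b), it suffices to prove that, on $\{\tau\ge t\}$,
\begin{equation}\label{eq:step}
\E_1[\phi(Y_t)\mid\F_{t-1}]\ge I_{1,t}\,\Prob_1(\tau>t\mid\F_{t-1}),
\end{equation}
and then to sum over $t$. With overlapping tails the right side is zero. Otherwise, each of $\Rej_t$ and $\Acc_t$ is either null or, up to a null set, of the form $\{Z_t\in H\}$ for a half-line $H$. Let $Q_h$ be the conditional law of $Z_t$ under $\Prob_h$. By \eqref{eq:balance}, $Y_t=\log(Q_1(H)/Q_0(H))$ on this event. Lemma~\ref{lem:lc} gives
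\[
\E_1[Z_t-Y_t;Z_t\in H\mid\F_{t-1}]
=Q_1(H)\,\mathrm{KL}\big(Q_1(\cdot\mid H)\,\|\,Q_0(\cdot\mid H)\big)\le Q_1(H)I_{1,t}.
\]
Adding the two tails proves \eqref{eq:step}, since $\E_1[Z_t\mid\F_{t-1}]=I_{1,t}$. The lower bound in the i.i.d.\ case is Wald's.
\end{proof}

For Theorem~\ref{thm:moment}, write $\Prob,\E,I$ for $\Prob_1,\E_1,I_1$, and put $S_t=\log\Lambda_t$ and $\psi(z)=\min(z^2,|z|)$. We use $\phi(z)\ge z-1$ and the elementary inequalities
\begin{equation}\label{eq:elem}
\psi(z)/3\le\phi(z)\le\psi(z),\qquad \phi(z)\le\phi(-z),\qquad\psi(2z)\le4\psi(z)\qquad(z\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:moment}(a)]
Assume $\Gamma<\infty$. Define $s=\E[\phi(Z)\psi(Z)]/I$ and $w(x)=\E[\phi(Z);|Z|>x]$. We bound the information lost in one step by a function of the distance to the thresholds, and then bound the time spent at each distance.

\emph{Step 1: $s\le\Gamma$.} Consider the probability measures
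\[
\pi_1(dz)=\phi(z)\Prob_1(Z\in dz)/I_1,\qquad \pi_0(dz)=\phi(-z)\Prob_0(Z\in dz)/I_0.
\]
The density $d\pi_0/d\pi_1$ is proportional to
\[
\frac{e^{-z}\phi(-z)}{\phi(z)}=\frac{\int_0^zue^{-u}\,du}{\int_0^z(1-e^{-u})\,du}.
\]
This is the mean of the decreasing function $u/(e^u-1)$ between $0$ and $z$, with weight $|1-e^{-u}|$. It is therefore decreasing in $z$, and $\pi_0$ is stochastically smaller than $\pi_1$. By \eqref{eq:elem},
\[
s\le\int\psi(z^+)\,\pi_1(dz)+\int\psi(z^-)\,\pi_0(dz)\le\Gamma.
\]

\emph{Step 2: the loss in one step.} Let $d_t$ be the distance from $S_t$ to the nearer of $\log A$ and $\log B$, where $\log0=-\infty$. We claim that, on $\{\tau\ge t\}$,
\begin{equation}\label{eq:loss}
\E[\phi(Z_t)-\phi(Y_t)\mid\F_{t-1}]\le w(d_{t-1}/2).
\end{equation}
Only $\Rej_t$ and $\Acc_t$ contribute. On either event, $Y_t$ equals a predictable value $y$ with $|y|\ge d_{t-1}$.

If $y<0$, then $\phi(z)\le\phi(y)$ for $|z|\le|y|$. If $0<y\le1$, then $\phi(z)\le e^{1/2}y^2/8\le\phi(y)$ for $|z|\le y/2$. In both cases, $\phi(Z_t)-\phi(y)\le\phi(Z_t)\one\{|Z_t|>d_{t-1}/2\}$. If $y>1$, then \eqref{eq:balance} gives $\E[e^{-Z_t}-e^{-y};\Rej_t]=0$ conditionally, so
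\[
\E[\phi(Z_t)-\phi(y);\Rej_t]=\E[Z_t-y;\Rej_t]\le\E[\phi(Z_t);\Rej_t,\ Z_t>y].
\]
Adding the contributions of the two disjoint events proves \eqref{eq:loss}.

Let $G(x)=\E\,\#\{0\le t<\tw:d_t\le x\}$. Sum \eqref{eq:loss} over $t\le\tau$, and use \eqref{eq:key}, $\tau\le\tw$ and Tonelli's theorem. This gives
\begin{equation}\label{eq:green}
I\,\E\tau\le K_1+\E[\phi(Z)G(2|Z|)].
\end{equation}

\emph{Step 3: leaving an interval.} Let $k\ge2$ be a universal constant, chosen below, and suppose that $\psi(x)\ge ks$. Put
\[
\sigma=\inf\{t:|S_t|\ge2x\},\qquad m=I\,\E\sigma,\qquad \xi=\phi(Z_\sigma)\one\{|Z_\sigma|>x\}.
\]
Under either hypothesis, $\sigma$ has finite mean, being the exit time of a nondegenerate random walk from a bounded interval. Hence $\E S_\sigma=m$ and $\E e^{-S_\sigma}=1$, so $\E\phi(S_\sigma)=m$. Wald's equation also gives
\[
\E\xi\le w(x)\,\E\sigma\le\frac{Is}{\psi(x)}\,\E\sigma\le\frac mk.
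\]

If $x\ge1$, then $S_\sigma\le3x+\xi$, so $m\le6x$. Also $\Prob(S_\sigma<0)\le e^{-2}$ by Markov's inequality.

If $x<1$, there is a universal $C_1\ge1$ such that
\begin{equation}\label{eq:small}
\phi(S_\sigma)\le C_1(x^2+\xi),\qquad |1-e^{-S_\sigma}|\le C_1(x+\xi/x).
\end{equation}
This is clear when $|Z_\sigma|\le x$, because then $|S_\sigma|\le3x$. Otherwise \eqref{eq:elem} gives $|Z_\sigma|\le3\xi/x$. The first bound then follows from
\[
\phi(u+z)=\phi(u)+(1-e^{-u})z+e^{-u}\phi(z),
\]
with $z=Z_\sigma$ and $u=S_{\sigma-1}\in(-2x,2x)$. The second follows from the first and $1-e^{-S_\sigma}=S_\sigma-\phi(S_\sigma)$.

Take $k=16C_1^2$. The first bound in \eqref{eq:small} gives $m\le2C_1x^2$. The variable $W=1-e^{-S_\sigma}$ has mean zero and satisfies $|W|\ge x/2$. For either sign, the second bound gives
\[
\frac x4\le\E W^\pm\le C_1x\,\Prob(\pm S_\sigma>0)+\frac{C_1m}{kx}\le C_1x\,\Prob(\pm S_\sigma>0)+\frac x8.
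\]
So for $x<1$, both exits have probability at least $1/(8C_1)$.

\emph{Step 4: the time spent near a threshold.} Keep $\psi(x)\ge ks$ and fix one finite threshold. Start a trial at the first $t<\tw$ at which $S_t$ is within $x$ of it. End the trial when the walk has moved by at least $2x$ from $S_t$, and from that time on repeat the procedure. Counting each trial from its start up to but excluding its end, the trials cover all visits before $\tw$. Each has conditional mean length $\E\sigma$.

An exit towards the threshold crosses it, so no further trial starts. By Step 3, this has probability bounded below by a universal constant, except possibly at the lower threshold with $x\ge1$. In that case an upward exit leaves the walk at least $2x$ above $\log B$. By Ville's inequality for $e^{-S_t}$, it returns to within $x$ of $\log B$ with probability at most $e^{-1}$.

Each trial is therefore the last with conditional probability at least a universal $p_*>0$. Adding the two thresholds, $I\,G(x)\le2m/p_*\le C_2\psi(x)$ for a universal $C_2$. Since $G$ is nondecreasing, $I\,G(x)\le C_2(\psi(x)+ks)$ for every $x\ge0$. Substituting in \eqref{eq:green} gives $I\,\E\tau-K_1\le C_2(4+k)s$, and Step 1 completes the proof.
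\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}(b)]
We use a standard fact of renewal theory \cite[Chapter 2]{woodroofe}. For a nonarithmetic random walk with mean step $I\in(0,\infty)$, the overshoot over a level tending to infinity converges in law to a variable $R$ with density
\begin{equation}\label{eq:renewal}
\frac{\Prob(H>u)}{\E H}=\frac1I\,\Prob\Big(\min_{t\ge1}S_t>u\Big),\qquad u>0,
\end{equation}
where $H$ is the first strict ascending ladder height.

Define $J(Y)=\E Y+\log\E e^{-Y}=\inf_y\E\phi(Y-y)$, which is nonnegative and shift invariant. Let $T_n$ be the SPRT with thresholds $e^{\pm n}$. Its errors $\alpha_n,\beta_n$ lie in $(0,e^{-n}]$, and $n_1(\alpha_n,\beta_n)=\E T_n$ by \cite{ww,bw}. For each of the two decision events $F$, we have $\Prob_0(F)/\Prob_1(F)=\E[e^{-S_{T_n}}\mid F]$. With $K_1$ evaluated at $(\alpha_n,\beta_n)$, Wald's equation gives
\[
I\,\E T_n-K_1=\sum_F\Prob(F)\,J(S_{T_n}\mid F)\ge(1-\beta_n)\,J(S_{T_n}-n\mid\text{reject}).
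\]
Since $\beta_n\to0$, the last conditional law converges to that of $R$. By Fatou's lemma for the mean, and boundedness of $e^{-u}$ on $[0,\infty)$, the lower limit of the right side is at least $J(R)\in[0,\infty]$.

By the first expression in \eqref{eq:renewal}, we may write $R=U\tilde H$, where $\tilde H$ is the size-biased version of $H$ and $U$ is an independent uniform variable. For $v>0$,
\[
J(Uv)=\log\frac{\sinh(v/2)}{v/2}\ge c_1\psi(v)
\]
with a universal $c_1>0$. Indeed, this function is continuous and positive, and is asymptotic to $v^2/24$ at zero and to $v/2$ at infinity. Conditioning on $\tilde H$ in the infimum formula for $J$ gives $J(R)\ge c_1\E\psi(\tilde H)\ge c_1\E\psi(R)$.

Given $Z_1=z>u$, Ville's inequality shows that the walk stays above $u$ with probability at least $1-e^{u-z}$. The second expression in \eqref{eq:renewal} and \eqref{eq:elem} now yield
\[
I\,\E\psi(R)\ge\E\int_{Z^+/2}^{Z^+}\psi(u)(1-e^{u-Z})\,du
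\ge\E[\psi(Z^+/2)\phi(Z^+/2)]\ge\frac{\E[\psi(Z^+)^2]}{48}.
\]
So the supremum for $h=1$ is at least $c_1/48$ times the first term of $\Gamma$. Exchanging the hypotheses gives the same bound for $h=0$ and the second term. Take $c=c_1/96$.
\end{proof}

\section{Proofs of the comparisons}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Under $\Prob_1$, $Z_t-\log\kappa$ is exponential with mean $\lambda=(1-\kappa)/\kappa$, so $I_1=\lambda+\log\kappa$. On $\{\tau\ge t\}$ we have $\Lambda_{t-1}<1/\alpha$, so the increment needed to reach $\log(\kappa/\alpha)$ exceeds $\log\kappa$. By memorylessness, the overshoot has mean $\lambda$. Wald's equation gives $I_1\E_1\tau=\log(\kappa/\alpha)+\lambda=K_1+I_1$.

The size of $\tau$ is $\alpha$ by Theorem~\ref{thm:one}. A power-one SPRT with threshold above $1$ minimizes the expected sample size under $\Prob_1$ among tests of no larger size \cite{crs}. This proves optimality for $\alpha<\kappa$.

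For boosting, let $T=\tau_{\boost}$, which has finite $\Prob_1$-mean because $T\le\tw$. Condition on $\F_{t-1}$ on the event $\{T\ge t\}$. The logarithmic increment of \eqref{eq:boost} is
\[
\tilde Y_t=\log b_t+Z_t-(Z_t-z)^+,\qquad z=-\log(\alpha b_tM_{t-1}^{\boost}),
\]
and $\E_0e^{\tilde Y_t}=1$ by \cite[Proposition 2]{fr}. This equality rules out certain rejection, so $z>\log\kappa$, and the stopping probability $p=\Prob_1(Z_t\ge z)$ lies in $(0,1)$. It also gives $1/b_t=\E_1e^{-(Z_t-z)^+}=1-p+p\kappa$. By strict concavity of the logarithm,
\[
\E_1[\tilde Y_t\mid\F_{t-1}]=I_1-p\lambda-\log(1-p+p\kappa)<I_1-p\lambda-p\log\kappa=I_1(1-p).
\]
Since $\tilde Y_t\ge\log\kappa$ and $\E_1T<\infty$, we may sum over $t$ to obtain
\[
K_1=\E_1\sum_{t\le T}\tilde Y_t<I_1\sum_{t\ge1}\Prob_1(T>t)=I_1(\E_1T-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $T=\tau_{\boost}$. In the notation of \cite[Section 5.2]{fr}, put $u_t=\alpha\Lambda_t^{\boost}$ and $v_t=\beta\Lambda_t^{\boost,\mathrm{inv}}$. We use only the following properties of that construction.
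\begin{itemize}
\item The processes $u$ and $v$ are nonnegative supermartingales under $\Prob_0$ and $\Prob_1$ respectively, starting from $\alpha$ and $\beta$.
\item For $t<T$, we have $u_t\ge\alpha\Lambda_t$ and $v_t\ge\beta/\Lambda_t$.
\item Almost surely, $u_T\ge1$ on rejection and $v_T\ge1$ on acceptance. In particular, the errors are at most $\alpha,\beta$.
\item The test stops by the time $\Lambda_t$ leaves $(\beta,1/\alpha)$, so $T$ has finite mean under both hypotheses.
\end{itemize}

We first show that the test often continues well past $A$. Fix $\lambda\in(1/A,1)$. The concave function $\zeta(x)=\min(1,\lambda x)-\alpha x-\lambda\beta$ has $\zeta(1)=\lambda(1-\beta)-\alpha>0$ and $\zeta(A)=\beta(1-\lambda)>0$. Choose $\eta,\varepsilon>0$, independent of $\delta$, with $\zeta\ge\varepsilon$ on $[e^{-2\eta},Ae^{2\eta}]$. Let $\sigma$ be the exit time of $\Lambda_t$ from $(e^{-\eta},Ae^\eta)$, and let $F=\{|Z_\sigma|>\eta\}$.

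By Donsker's theorem, $\delta^2\sigma$ is tight under both hypotheses as $\delta\to0$. The largest of $O(\delta^{-2})$ increments $|Z_t|$ tends to zero in probability. Hence $\Prob_0(F)+\Prob_1(F)\to0$.

Define $Q_t=u_t+\lambda\Lambda_tv_t-\alpha\Lambda_t-\lambda\beta$. Both $u$ and $\Lambda v$ are nonnegative $\Prob_0$-supermartingales, and $\E_0\Lambda_{T\wedge\sigma}=1$. So $\E_0Q_{T\wedge\sigma}\le0$. Also $Q_t\ge0$ for $t<T$, and $Q_T\ge\zeta(\Lambda_T)$. Therefore
\[
Q_{T\wedge\sigma}\ge\varepsilon\one\{T<\sigma\}-(\Lambda_\sigma+1)\one_F,
\]
which gives $\varepsilon\,\Prob_0(T<\sigma)\le\Prob_1(F)+\Prob_0(F)\to0$. It follows that $\Prob_1(T<\sigma)\le Ae^\eta\,\Prob_0(T<\sigma)\to0$. Ville's inequality for $1/\Lambda$ then gives
\begin{equation}\label{eq:past}
\liminf_{\delta\to0}\Prob_1(\Lambda_{T\wedge\sigma}\ge Ae^\eta)\ge1-e^{-\eta}.
\end{equation}

It remains to turn this into a loss of information. Let $\Xi=A$ on rejection and $\Xi=B$ on acceptance. Error control implies $\E_0\Xi\le1$ and $\E_1\log\Xi\ge K_1$. With $S_t=\log\Lambda_t$,
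\[
I_1\E_1T-K_1\ge\E_1S_T-\E_1\log\Xi+\E_0\Xi-1=\E_1\phi(S_T-\log\Xi)\ge\E_1\phi\big((S_T-\log A)^+\big).
\]
The last integrand is a convex function of $1/\Lambda_T$, and $\E_1[1/\Lambda_T\mid\F_{T\wedge\sigma}]=1/\Lambda_{T\wedge\sigma}$. Jensen's inequality and \eqref{eq:past} give
\[
\liminf_{\delta\to0}\,(I_1\E_1T-K_1)\ge\phi(\eta)(1-e^{-\eta})>0.
\]
Since $I_1=\delta^2/2$, this is the first claim. The second follows from Theorem~\ref{thm:last}(b).
\end{proof}

\end{document}
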